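# The Price of Continuity in Spectral Design with Prior Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** In spectral design, a $d\times d$ prior information matrix is updated with $k$ vectors from the Euclidean unit ball. Kleywegt, Milz, Singh, and Xie gave a fast algorithm whose output is optimal for all non-increasing symmetric convex criteria at once. We determine how much of this guarantee survives when the priors are divided into $s$ pieces and the design must be continuous on each. For $k\ge d\ge2$, the supremum of the worst-case E-efficiency over such rules is exactly
$$\frac1k\min\Big\{s(k-d+1),\ k-\Big\lfloor\frac{d-1}{s}\Big\rfloor\Big\}.$$
This efficiency can be approached for all spectral information functions simultaneously. In this range of $k$, exact optimality takes $d$ pieces. For $k=\lfloor d/2\rfloor$, order $d^2$ pieces suffice for optimality, and order $d^2$ are needed just to obtain a nonsingular information matrix whenever one is attainable. The latter bound holds even if the order and signs of the vectors are ignored. The lower bounds come from characteristic classes. The matching construction combines scalings of generic frames with a zero-sum theorem for cyclic groups.

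**Key words.** spectral design, Schur–Horn theorem, continuous selection, topological complexity, frame scaling.

**AMS subject classifications.** Primary: 62K05. Secondary: 55M30, 42C15, 15A18, 90C31.

## 1 Introduction

Experiments are often run in batches. The earlier batches leave an information matrix $A$ in the positive semidefinite cone $\mathbb S_d^+$. The next batch is a design $X=[x^1,\dots,x^k]\in\mathcal X:=B(0,1)^k$, where $B(0,1)$ is the Euclidean unit ball of $\mathbb R^d$. The new information matrix is $A+XX^\top$. We assume $d\ge2$ throughout.

We measure quality by a spectral *information function* $\Phi(M)=\varphi(\lambda(M))$. Here $\lambda(M)$ is the vector of eigenvalues, and $\varphi:\mathbb R^d_+\to\mathbb R_+$ is symmetric, concave, non-decreasing, and homogeneous of degree one. The A-, D-, and E-criteria are
$$\Phi_{\rm A}(M)=d/\operatorname{Tr}(M^{-1}),\qquad \Phi_{\rm D}(M)=\det(M)^{1/d},\qquad \Phi_{\rm E}(M)=\lambda_{\min}(M),$$
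each equal to zero on singular matrices. The *efficiency* of $X$ at $A$ is
$$\operatorname{eff}_\Phi(X;A):=\frac{\Phi(A+XX^\top)}{\max_{Z\in\mathcal X}\Phi(A+ZZ^\top)},\qquad\text{with } 0/0:=1.$$

Kleywegt, Milz, Singh, and Xie [14, Theorem 1.2] compute, for every $A$, one design with efficiency one for every $\Phi$. We ask whether this result can be strengthened so that the design depends stably on $A$, and what stability costs.

### 1.1 Piecewise Continuous Design Problem

A *rule* is a map $R:\mathbb S_d^+\to\mathcal X$. Its *worst-case efficiency* is $\inf_A\operatorname{eff}_\Phi(R(A);A)$. We call $R$ an *$s$-piece rule* if $\mathbb S_d^+$ is a union of $s$ sets such that the restriction of $R$ to each is continuous. The sets are arbitrary and need not be open, closed, or connected. Our problem is to maximize the worst-case efficiency over $s$-piece rules.

For $k\ge d$, the design of [14] satisfies $XX^\top=W(A)$, where
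$$W(A):=(\ell I-A)_+,\qquad \ell\text{ chosen so that }\operatorname{Tr}W(A)=k,$$
and $(\cdot)_+$ is the positive part of a symmetric matrix. The water-filling matrix $W(A)$ is continuous in $A$. Since $A+\theta W(A)\succeq\theta(A+W(A))$ for $0\le\theta\le1$,
$$XX^\top\succeq\theta W(A)\quad\Longrightarrow\quad \operatorname{eff}_\Phi(X;A)\ge\theta\ \text{ for every }\Phi. \tag{1}$$
The design vectors themselves need not inherit the continuity of $W$.

**Example 1.1.** Let $d=2$, $v_t=(\cos t,\sin t)^\top$, and $A_t=k(I-v_tv_t^\top)$. The optimal E-value at $A_t$ is $k$. We have $A_\pi=A_0$ and $v_\pi=-v_0$. Under a continuous rule, $v_t^\top x^1(A_t)$ therefore vanishes for some $t$, and the E-efficiency there is at most $1-1/k$.

**Example 1.2.** Let $k=d$. The constant rule $X=I$ ignores the prior. Since $I\succeq W(A)/d$, its efficiency is at least $1/d$. We will see that no continuous rule has a better worst-case E-efficiency.

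### 1.2 Motivation from Sequential Design

In the derivative-free optimization method of [14], the prior changes at every iteration and the design is recomputed. The relevant criterion is E-optimality, which controls the bound on the gradient error. Warm-starting this computation relies on nearby priors having nearby designs.

The question also arises in amortized design, where a trained network maps past experiments to the next ones [10]. A network with continuous activations is a one-piece rule. Choosing the best output of $s$ networks gives an $s$-piece rule. So does any algorithm that uses continuous operations and sign tests and has $s$ execution paths.

Our lower bounds also apply to rules whose input is a matrix $U\in\mathbb R^{d\times q}$ of $q\ge d$ earlier design vectors, with $A=UU^\top$. One composes such a rule with the continuous map $A\mapsto[A^{1/2},0]$.

### 1.3 Our Contributions

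Our main result gives the trade-off between pieces and E-efficiency for all $k\ge d$.

**Theorem 1.1.** *Let $k\ge d\ge2$ and $s\ge1$, and put*
$$m:=\min\big\{s(k-d+1),\ k-\lfloor (d-1)/s\rfloor\big\}. \tag{2}$$

1. *Every $s$-piece rule has E-efficiency at most $m/k$ at some prior. Its worst-case A-efficiency is at most $1-\lfloor(d-1)/s\rfloor/k$, which equals $m/k$ if $s=1$ or $k\ge2d-2$.*
2. *For every $\varepsilon>0$, some $s$-piece rule has efficiency at least $m/k-\varepsilon$ at every prior and for every information function. It returns the output of one of $s$ everywhere continuous rules.*
3. *If $s=1$ or $s\ge d$, some $s$-piece rule has efficiency at least $m/k$ at every prior and for every information function.*

The two terms in (2) reflect different obstructions. For $k\ge2d-2$, the restriction to $s$ pieces costs $\lfloor(d-1)/s\rfloor$ design vectors. For $k=d$, the best efficiency is only $s/d$.

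**Corollary 1.2.** *Let $k\ge d\ge 2$. For each of the A-, D-, and E-criteria, the least number of pieces of a rule that is optimal at every prior is $d$.*

Reordering the design vectors or changing their signs leaves $XX^\top$ unchanged, so one might suspect that these bounds are artifacts of labelling. Let $\Gamma$ be the group of signed permutations of the $k$ columns. An *unlabelled $s$-piece rule* is a rule whose composition with the quotient map $\mathcal X\to\mathcal X/\Gamma$ is continuous on each of $s$ sets covering $\mathbb S_d^+$. Every $s$-piece rule is of this kind.

**Theorem 1.3.** *Let $d\ge2$ and $s\ge1$.*

1. *If $k\ge d$, every unlabelled $s$-piece rule has, at some prior, E-efficiency at most*
$$\tfrac1k\min\big\{2s(k-d+2),\ k-\lfloor(d-2)/s\rfloor\big\}.$$
2. *If $k<d$ and $s\le\lfloor k/2\rfloor\lfloor(d-k)/2\rfloor$, every unlabelled $s$-piece rule produces a singular information matrix at some prior where a nonsingular one is attainable. The same holds for every $s$-piece rule if $sk<d$.*
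3. *For every $k$, some rule with $d(d+1)/2+1$ pieces is optimal at every prior and for every information function.*

The experiments in [14] use $k=\lfloor d/2\rfloor$ unless the rank of the prior forces a larger batch. At this batch size, the number of pieces required is $\Theta(d^2)$, both for optimality and for any positive worst-case A-, D-, or E-efficiency.

### 1.4 Related Literature

The closest work is [14]. Designs that are optimal for many spectral criteria at once also appear in frame theory as optimal frame completions [8, 15]. These results treat one prior at a time.

Chen and Li [5] prove a perturbation bound for the Schur–Horn correspondence and deduce its continuity in the Hausdorff distance. Tam [21] lifts paths through the Schur–Horn map. Continuously varying equal-norm frames are studied in [1, 12], and the stability of discrete D-optimal sensor placements in [22]. To our knowledge, the efficiency of piecewise continuous design rules has not been determined before.

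Counting continuous pieces by cup products goes back to Lusternik and Schnirelmann and to Schwarz [18]. Smale [19] used it to bound branching in algorithms, and related obstructions occur for continuous canonicalization in learning [7]. Our lower bounds follow this method.

Our construction uses frame scaling, developed by Barthe [2] and Forster [9] and extended to prescribed frame operators by Franks [11]. Condition (3) and the potential (6) below are specializations of Franks's rank condition and relative determinant. We add a version of the scaling that is continuous in the target matrix, and a proof that $s$ generic frames cover all targets up to exactly the topological limit.

## 2 Lower Bounds for Design Rules

We restrict a rule to priors indexed by a Grassmannian. High efficiency forces a characteristic class to vanish on each piece. This is impossible if the $s$-th power of that class is nonzero.

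### 2.1 The Test Priors

Let $\operatorname{Gr}(r,d)$ be the Grassmannian of $r$-dimensional subspaces of $\mathbb R^d$, and let $P_V$ be the orthogonal projector onto $V$. Fix $\tau\ge k$ and put
$$A_V:=\tau(I-P_V),\qquad \sigma(V,X):=\min_{v\in V,\ \|v\|=1}\ \sum_{i=1}^k(v^\top x^i)^2 .$$

**Lemma 2.1.** *Let $1\le r\le\min\{k,d\}$ and $V\in\operatorname{Gr}(r,d)$. A nonsingular information matrix is attainable at $A_V$, and*
$$\operatorname{eff}_{\rm E}(X;A_V)\le r\,\sigma(V,X)/k.$$
*If $r=1$, then also $\operatorname{eff}_{\rm A}(X;A_V)\le\sigma(V,X)\,\big(1/k+(d-1)/\tau\big)$.*

*Proof.* A positive semidefinite matrix whose trace and rank are at most $k$ equals $ZZ^\top$ for some $Z\in\mathcal X$ [14, Corollary 1.3]. Hence $A_V+(k/r)P_V$ is attainable. Its eigenvalues are $k/r$ on $V$ and $\tau$ on $V^\perp$. On the other hand, $\lambda_{\min}(A_V+XX^\top)\le\sigma(V,X)$, and $\Phi_{\rm A}\le d\,\lambda_{\min}$. ∎

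### 2.2 The Topological Obstruction

We use Alexander–Spanier cohomology, which agrees with singular cohomology on locally contractible metrizable spaces. We need two of its properties.

- A class on a metrizable space that vanishes on an arbitrary subset also vanishes on an open neighborhood of that subset [20].
- If a finite group acts on a metrizable space, the quotient map induces an injection in rational cohomology [4, Theorem III.7.2].

Let $\mathcal M$ be $\operatorname{Gr}(r,d)$ or its oriented version. For $\theta\ge0$, let
$$\mathcal G_\theta:=\{(V,X)\in\mathcal M\times\mathcal X:\sigma(V,X)>\theta\},$$
and let $\pi:\mathcal G_\theta\to\mathcal M$ be the projection. The set $\mathcal G_\theta$ is open in $\mathcal M\times\mathcal X$ and is $\Gamma$-invariant.

**Lemma 2.2.** *Let $\mathbb F$ be a field, and let $\xi\in H^*(\mathcal M;\mathbb F)$ satisfy $\pi^*\xi=0$ and $\xi^s\ne0$. Then every $s$-piece rule $R$ has $\sigma(V,R(A_V))\le\theta$ for some $V$. If $\mathbb F=\mathbb Q$, this also holds for unlabelled $s$-piece rules.*

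*Proof.* Suppose otherwise. Pull the pieces back along $V\mapsto A_V$ to sets $\mathcal P_1,\dots,\mathcal P_s$ covering $\mathcal M$. On $\mathcal P_j$, the map $V\mapsto(V,R(A_V))$ is a continuous section of $\pi$. Thus $\xi$ vanishes on $\mathcal P_j$, and hence on an open set $\Omega_j\supseteq\mathcal P_j$. So $\xi$ lifts to $H^*(\mathcal M,\Omega_j)$ for every $j$. The product of these lifts lies in $H^*(\mathcal M,\bigcup_j\Omega_j)=0$, contradicting $\xi^s\ne0$.

In the unlabelled case, $\pi$ factors through a map $\bar\pi:\mathcal G_\theta/\Gamma\to\mathcal M$. Injectivity gives $\bar\pi^*\xi=0$. The rule provides continuous sections of $\bar\pi$ on the pieces, and the same argument applies. ∎

Let $\gamma$ be the tautological bundle, with fiber $V$ over $V$, and let $\gamma^\perp$ be its orthogonal complement. Write $w_i$, $\operatorname{eu}$, and $p_i$ for the Stiefel–Whitney, Euler, and Pontryagin classes [16]. The following facts are classical.

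**(T1)** Modulo 2, $w_1(\gamma)^{d-1}\ne0$ on $\operatorname{Gr}(1,d)$, and $w_{d-r}(\gamma^\perp)^r\ne0$ on $\operatorname{Gr}(r,d)$. For the latter, the section $V\mapsto(P_{V^\perp}e_1,\dots,P_{V^\perp}e_r)$ of $(\gamma^\perp)^{\oplus r}$ has exactly one zero, which is transversal.

**(T2)** For $d\ge3$, $\operatorname{eu}(\gamma)^{d-2}\ne0$ rationally on the Grassmannian of oriented planes. This space is a smooth quadric in $\mathbb{CP}^{d-1}$, and $\operatorname{eu}(\gamma)$ is the hyperplane class up to sign.

**(T3)** Suppose $a=\lfloor r/2\rfloor$ and $b=\lfloor(d-r)/2\rfloor$ are positive. Then $p_1(\gamma)^{ab}\ne0$ and $p_b(\gamma^\perp)^a\ne0$ rationally on $\operatorname{Gr}(r,d)$. To see this, restrict to $\operatorname{Gr}(2a,2a+2b)$, where the bundles change only by trivial summands. Its rational cohomology ring is that of the Grassmannian of $a$-planes in $\mathbb C^{a+b}$, with Pontryagin classes replacing Chern classes (see [13]). The two corresponding Chern numbers are nonzero.

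### 2.3 Bounds for Labelled Rules

*Proof of Theorem 1.1(1).* If $s\ge d$, then $m=k$ and there is nothing to prove. Assume $s\le d-1$.

First take $r=1$, $n=\lfloor(d-1)/s\rfloor$, and $\theta=k-n$. Each design vector contributes at most one to $\sigma$. Hence $(P_Vx^1,\dots,P_Vx^n)$ is a nowhere vanishing section of $\pi^*\gamma^{\oplus n}$ over $\mathcal G_\theta$. The top class $\xi=w_1(\gamma)^n$ therefore satisfies $\pi^*\xi=0$. Since $ns\le d-1$, (T1) gives $\xi^s\ne0$. Lemmas 2.1 and 2.2 yield a prior with E-efficiency at most $(k-n)/k$. The argument holds for every $\tau\geq k$, and letting $\tau\to\infty$ gives the bound for the A-criterion.

Next take $r=s$ and $\theta=k-d+1$. On $\mathcal G_\theta$, no unit vector of $V$ is orthogonal to all of $x^1,\dots,x^{d-1}$. Their projections thus define a surjection from the trivial bundle of rank $d-1$ onto $\pi^*\gamma$. Its kernel has rank $d-1-s$ and total Stiefel–Whitney class
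$$\pi^*w(\gamma)^{-1}=\pi^*w(\gamma^\perp).$$
Hence $\xi=w_{d-s}(\gamma^\perp)$ satisfies $\pi^*\xi=0$, while $\xi^s\ne0$ by (T1). The two lemmas yield a prior with E-efficiency at most $s(k-d+1)/k$. ∎

These bounds concern the worst prior. A rule with a moderate Lipschitz constant also performs poorly on average.

**Observation 2.3.** *Suppose each design vector of a rule satisfies $\|x^i(A)-x^i(A')\|\le L\|A-A'\|/k$ in the operator norm. For $v$ uniform on the unit sphere, the mean E-efficiency at $k(I-vv^\top)$ is at most $(L+1)^2/(d-1)$.*

*Proof.* The function $v\mapsto v^\top x^i\big(k(I-vv^\top)\big)$ is odd and $(L+1)$-Lipschitz. By the Poincaré inequality on the sphere, its second moment is at most $(L+1)^2/(d-1)$. Sum over $i$ and apply Lemma 2.1. ∎

### 2.4 Unlabelled Rules and Small Batches

*Proof of Theorem 1.3(1).* Let $n=\lfloor(d-2)/s\rfloor$. The bound $(k-n)/k$ is trivial if $n=0$. Otherwise use oriented planes and $\theta=(k-n)/2$. On $\mathcal G_\theta$ we have $\sum_i\|P_Vx^i\|^2>k-n$, so the first $n$ projections do not all vanish. Hence $\pi^*\operatorname{eu}(\gamma)^n=0$. Now (T2) and the two lemmas give efficiency at most $(k-n)/k$ at some prior.

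The bound $2s(k-d+2)/k$ is at least one if $2s\ge d-1$. Otherwise take
$$r=2s,\qquad b=\lfloor(d-2s)/2\rfloor,\qquad n=2s+2b-1,\qquad\theta=k-n.$$
Then $d-2\le n\le d-1$. On $\mathcal G_\theta$, the first $n$ projections span $V$. The kernel of the resulting bundle surjection has rank $2b-1$ and the same rational Pontryagin classes as $\pi^*\gamma^\perp$. Thus $\pi^*p_b(\gamma^\perp)=0$. By (T3) and the two lemmas, the efficiency is at most $2s(k-n)/k\le 2s(k-d+2)/k$ at some prior. ∎

*Proof of Theorem 1.3(2).* Take $r=k$ and $\theta=0$. On $\mathcal G_0$, the vectors $P_Vx^1,\dots,P_Vx^k$ trivialize $\pi^*\gamma$, so $\pi^*p_1(\gamma)=0$. By (T3) and Lemma 2.2, $\sigma(V,R(A_V))=0$ for some $V$. The information matrix at that prior is singular, although Lemma 2.1 shows that a nonsingular one is attainable. For the last assertion, use $r=1$, $\theta=0$, and $\xi=w_1(\gamma)^k$. ∎

## 3 Construction of a Near-Optimal Design Rule

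Let $k\ge d$. The integer $m$ in (2) satisfies
$$1\le m\le k,\qquad s(k-d+1)\ge m,\qquad s(k-m+1)\ge d.$$
By (1), it suffices to factor the matrices in the compact set
$$\mathcal K:=\{G\in\mathbb S_d^+:\operatorname{Tr}G=m\}$$
using columns of norm at most slightly more than one.

For $G\in\mathcal K$, let $g_1\ge\dots\ge g_d$ be the eigenvalues, with orthonormal eigenvectors $v_1,\dots,v_d$, and set $g_{d+1}=0$. Put $\delta_r=g_r-g_{r+1}$ and $V_r=\operatorname{span}(v_1,\dots,v_r)$. The subspace $V_r$ is determined by $G$ whenever $\delta_r>0$. For a subspace $K\subseteq\mathbb R^d$, define
$$\mu_G(K):=\sum_{r=1}^d\delta_r\dim(V_r\cap K).$$
Then $0\le\mu_G(K)\le\sum_r r\delta_r=m$.

A *frame* is a matrix $Y=[y^1,\dots,y^k]\in\mathbb R^{d\times k}$ of rank $d$. For $S\subseteq[k]:=\{1,\dots,k\}$, let $K_Y(S)=\{y^i:i\in S\}^\perp$. We say that $Y$ *serves* $G$ if
$$\mu_G(K_Y(S))\le k-|S|\qquad\text{for all }S\subseteq[k]. \tag{3}$$

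The construction rests on two lemmas, proved in Sections 3.1 and 3.2.

**Lemma 3.1.** *For all $(Y_1,\dots,Y_s)\in(\mathbb R^{d\times k})^s$ outside a proper algebraic subset, the $Y_j$ are frames and every $G\in\mathcal K$ is served by at least one of them.*

**Lemma 3.2.** *Suppose every $G\in\mathcal K$ is served by one of the frames $Y_1,\dots,Y_s$. For each $\varepsilon>0$, there are continuous maps $Z_1,\dots,Z_s:\mathcal K\to\mathbb R^{d\times k}$ with $Z_j(G)Z_j(G)^\top=G$ such that, for every $G$, some $Z_j(G)$ has all squared column norms at most $1+\varepsilon$.*

### 3.1 Generic Frames Serve Every Target

We use the following addition theorem.

**Theorem 3.3** (Scherk [17]). *If finite subsets $C,C'$ of an abelian group satisfy $C\cap(-C')=\{0\}$, then $|C+C'|\ge|C|+|C'|-1$.*

**Corollary 3.4.** *Let $I_1,\dots,I_s\subseteq\{1,\dots,n-1\}$ satisfy $\sum_j|I_j|\ge n$. Then there are a nonempty $J\subseteq[s]$ and elements $z_j\in I_j$, $j\in J$, whose sum is divisible by $n$.*

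*Proof.* In $\mathbb Z_n$, put $\Sigma_0=\{0\}$ and $\Sigma_j=\Sigma_{j-1}+(I_j\cup\{0\})$. If no such $J$ exists, Theorem 3.3 applies at every step. It gives $|\Sigma_s|\ge1+\sum_j|I_j|>n$, which is impossible. ∎

*Proof of Lemma 3.1.* **Choice of the frames.** We require any $d$ columns of each $Y_j$ to be independent. We also impose one condition for each nonempty $J\subseteq[s]$, each $c\in[s]$, and each family of sets $S_j\subseteq[k]$, $j\in J$, such that
$$a_j:=d-|S_j|\ge1\qquad\text{and}\qquad\sum_{j\in J}a_j\le cd.$$
The condition is that the following linear system in the vectors $x_j\in\mathbb R^d$, $j\in J$, has only the zero solution:
$$(y_j^i)^\top x_j=0\quad(j\in J,\ i\in S_j),\qquad\quad \sum_{j\in J}j^{\,q}x_j=0\quad(q=0,\dots,c-1). \tag{4}$$

This condition fails on an algebraic set of tuples, so it suffices to find one tuple for which it holds. Lay intervals $C_j$ of $a_j$ consecutive residues end to end around $\mathbb Z_d$. Each residue lies in at most $c$ of them. Take the vectors $y_j^i$, $i\in S_j$, to be the coordinate vectors outside $C_j$. The first equations in (4) then say that $x_j$ is supported on $C_j$. In each coordinate, the remaining equations form a Vandermonde system with $c$ equations and at most $c$ unknowns. So the solution is zero.

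There are finitely many conditions, so all of them hold outside a proper algebraic subset.

Write $K_j=K_{Y_j}(S_j)$. For any subspace $V$, the condition shows that
$$(x_j)_{j\in J}\mapsto\Big(\sum_{j\in J} j^{\,q}x_j\Big)_{q=0}^{c-1}$$
maps $\bigoplus_{j\in J}(V\cap K_j)$ injectively into $V^c$. Thus $\sum_{j\in J}\dim(V\cap K_j)\le c\dim V$. Applying this to each $V_r$ and summing with weights $\delta_r$ gives
$$\sum_{j\in J}\mu_G(K_j)\le cm\qquad\text{whenever}\qquad\sum_{j\in J}a_j\le cd. \tag{5}$$

**Covering.** Suppose no $Y_j$ serves $G$. For every $j\in[s]$, choose $S_j$ such that $K_j=K_{Y_j}(S_j)$ satisfies
$$\mu_G(K_j)>b_j:=k-|S_j|.$$
Then $K_j\ne\{0\}$, so $a_j=d-|S_j|\ge1$. Also $b_j\le m-1$, because $\mu_G(K_j)\le m$.

Let $n=\min\{m,d\}$, and consider the integer intervals
$$I_j:=\{a_j,\dots,b_j-(m-n)\}\subseteq\{1,\dots,n-1\}.$$
Each has $k-\max\{m,d\}+1$ elements. The inequalities at the start of this section give $\sum_j|I_j|\ge n$. Corollary 3.4 provides $J$ and $z_j\in I_j$ with $\sum_{j\in J}z_j=cn$, where $1\le c\le|J|$. Therefore
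$$\sum_{j\in J}a_j\le cn\le cd,\qquad \sum_{j\in J}b_j\ge cn+|J|(m-n)\ge cm.$$
By (5),
$$cm\le\sum_{j\in J}b_j<\sum_{j\in J}\mu_G(K_j)\le cm,$$
a contradiction. ∎

### 3.2 A Continuous Factorization

*Proof of Lemma 3.2.* We first choose column scalings continuously and then convert them into factors of $G$. The norm of a matrix is the operator norm unless marked otherwise.

**Step 1: a convex potential.** Fix a frame $Y$. For $t\in\mathbb R^k$, let $D_t=\operatorname{diag}(e^{t_1/2},\dots,e^{t_k/2})$. Put $M_r=[v_1,\dots,v_r]^\top Y$, which has rank $r$, and define
$$\Psi(G,t):=\sum_{r=1}^d\delta_r\log\det(M_rD_t^2M_r^\top),\qquad h(G,t):=\Psi(G,t)-\Psi(G,0)-\sum_{i=1}^kt_i. \tag{6}$$
These functions do not depend on the choice of eigenvectors. They are jointly continuous, because along any convergent sequence of matrices a subsequence of the eigenbases converges to an eigenbasis of the limit.

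By the Cauchy–Binet formula,
$$\det(M_rD_t^2M_r^\top)=\sum_{|I|=r}\det\big((M_r)_I\big)^2\exp\Big(\sum_{i\in I}t_i\Big), \tag{7}$$
where $(M_r)_I$ consists of the columns indexed by $I$. Hence $h$ is convex in $t$.

Let $\Pi_r$ be the orthogonal projector onto the row space of $M_rD_t$. Differentiation gives
$$\frac{\partial h}{\partial t_i}=H_{ii}-1,\qquad\text{where } H=H(G,t):=\sum_r\delta_r\Pi_r. \tag{8}$$
The matrix $H$ is positive semidefinite with trace $m$, so these derivatives are uniformly bounded.

**Step 2: if $Y$ serves $G$, then $h(G,\cdot)$ is bounded below on $\{t\le0\}$.** Fix $t\le0$. For $z>0$, put $S_z=\{i:t_i\ge-z\}$, so that
$$-t_i=\int_0^\infty\mathbf 1[i\notin S_z]\,dz.$$
Select a basis $I_r$ among the columns of $M_r$ greedily, in non-increasing order of $t_i$. Then $|I_r\cap S_z|$ is the rank of $(M_r)_{S_z}$, which equals $r-\dim(V_r\cap K_Y(S_z))$. Hence
$$\sum_{i\in I_r}t_i=-\int_0^\infty\dim\big(V_r\cap K_Y(S_z)\big)\,dz.$$
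Keep only the term $I_r$ in (7). The matrices $M_r$ have finitely many nonzero maximal minors, so there is a constant $C_G$, independent of $t$, with
$$h(G,t)\ge-C_G+\int_0^\infty\big[k-|S_z|-\mu_G(K_Y(S_z))\big]\,dz\ge-C_G.$$
The last inequality follows from (3).

**Step 3: a continuous scaling.** For an integer $T\ge1$ and any $G\in\mathcal K$, let
$$\nu_T(G):=\min_{u\le0}\Big\{\frac{h(G,Tu)}T+\frac{\|u\|^2}2\Big\}. \tag{9}$$
The objective is strongly convex and vanishes at $u=0$. Its minimizer $u_T(G)$ is unique, and it is uniformly bounded by (8). Thus $u_T$ and $\nu_T$ are continuous on $\mathcal K$. Comparing with $u=0$ and using strong convexity gives $\|u_T(G)\|^2\le-2\nu_T(G)$.

Decreasing a coordinate of $u$ preserves feasibility, so every partial derivative of the objective is nonpositive at the minimizer. With (8), this yields
$$H_{ii}\big(G,Tu_T(G)\big)\le1+\sqrt{-2\nu_T(G)}\qquad\text{for all } i\in[k]. \tag{10}$$

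Since $h(G,\cdot)$ is convex and $h(G,0)=0$, the value $\nu_T(G)$ is non-decreasing in $T$. If $Y$ serves $G$, Step 2 gives $-C_G/T\le\nu_T(G)\le0$.

Apply this to each $Y_j$, adding a subscript $j$ to the notation. The continuous functions $\max_j\nu_{j,T}$ increase pointwise to zero on $\mathcal K$. By Dini's theorem they converge uniformly. Fix $T$ with $\max_j\nu_{j,T}\ge-\varepsilon^2/8$ on $\mathcal K$. By (10), every $G$ has an index $j$ for which all diagonal entries of $H_j(G,Tu_{j,T}(G))$ are at most $1+\varepsilon/2$.

**Step 4: a continuous factor.** Gram–Schmidt orthogonalization in the eigenbasis of $G$ would give a factor with Gram matrix $H$, but this factor can jump at repeated eigenvalues. We approximate its Gram matrix using a polar decomposition instead. Put $F=Y_jD_{Tu_{j,T}(G)}$, and for $N>0$ define
$$C:=\big(e^{NG}FF^\top e^{NG}\big)^{1/2},\qquad Z_j(G):=G^{1/2}C^{-1}e^{NG}F. \tag{11}$$
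Then $Z_j$ is continuous and $Z_jZ_j^\top=G$. By compactness, there is $\alpha\ge1$ with $\alpha^{-1}I\preceq FF^\top\preceq\alpha I$ for all $G$ and $j$. We claim that
$$\big\|Z_j^\top Z_j-H_j(G,Tu_{j,T}(G))\big\|\le\frac{\log(d\alpha)}N. \tag{12}$$

Work in the basis $v_1,\dots,v_d$, where $G=\operatorname{diag}(g_1,\dots,g_d)$. Write $F=LQ$, with $L$ lower triangular and $QQ^\top=I$. The first $r$ rows of $Q$ span the range of $\Pi_r$, so $H_j=Q^\top GQ$. The matrix $O=C^{-1}e^{NG}L$ is orthogonal, and $Z_j=G^{1/2}OQ$. It therefore suffices to bound $\|O^\top GO-G\|$.

Let $L_N=e^{NG}Le^{-NG}$. This conjugation multiplies the entry $(a,b)$, $a\ge b$, by $e^{N(g_a-g_b)}\le1$. The same applies to $L^{-1}$. Hence $L$, $L^{-1}$, $L_N$, and $L_N^{-1}$ all have squared Frobenius norm at most $d\alpha$. It follows that both
$$C^2=e^{NG}LL^\top e^{NG}\qquad\text{and}\qquad O^\top C^2O=e^{NG}L_N^\top L_Ne^{NG}$$
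lie between $(d\alpha)^{-1}e^{2NG}$ and $d\alpha\,e^{2NG}$ in the Loewner order. Since the logarithm is operator monotone,
$$\|\log C^2-2NG\|\le\log(d\alpha),\qquad\|O^\top(\log C^2)O-2NG\|\le\log(d\alpha).$$
The triangle inequality gives $\|O^\top GO-G\|\le\log(d\alpha)/N$, which proves (12).

Choose $N\ge2\log(d\alpha)/\varepsilon$. The squared column norms of $Z_j$ are the diagonal entries of $Z_j^\top Z_j$, so Step 3 and (12) complete the proof. ∎

### 3.3 Computing the Design

Fix frames as in Lemma 3.1. Independent Gaussian entries work with probability one. Fix $T$ and $N$ as above. None of these choices depends on the prior.

> **Algorithm 1: Spectral Design with $s$ Continuous Candidates**
>
> 1. Compute $G=(m/k)W(A)$.
> 2. For each $j\in[s]$, solve the convex problem (9) for $Y_j$ and form $Z_j$ by (11).
> 3. Let $\rho_j$ be the maximum of $1$ and the squared column norms of $Z_j$. Set $R_j(A)=Z_j/\sqrt{\rho_j}$.
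> 4. Return $R_j(A)$ for the least $j$ that minimizes $\rho_j$.

*Proof of Theorem 1.1(2).* Each $R_j$ is a continuous map into $\mathcal X$, so the algorithm is an $s$-piece rule. By Lemmas 3.1 and 3.2, the selected index has $\rho_j\le1+\varepsilon$. The output satisfies $XX^\top=\frac{m}{k\rho_j}W(A)$. By (1), its efficiency is at least $m/(k(1+\varepsilon))\ge m/k-\varepsilon$. ∎

### 3.4 Rules without Approximation Error

*Proof of Theorem 1.1(3).* **Case $s=1$.** Here $m=k-d+1$. Let $f^1,\dots,f^d$ be the columns of $G^{1/2}$, where $G=(m/k)W(A)$. Their squared norms sum to $k-d+1$. Place intervals $I_1,\dots,I_d$ of lengths $\|f^1\|^2,\dots,\|f^d\|^2$ from left to right in $[0,k]$, separated by gaps of length one. Let $\omega_{ij}$ be the length of $I_j\cap[i-1,i]$, and put
$$x^i:=\sum_{j:\,f^j\ne0}\sqrt{\omega_{ij}}\;\frac{f^j}{\|f^j\|}.$$
Because of the gaps, at most one term is nonzero. Hence $\|x^i\|\le1$. Since $\sum_i\omega_{ij}=\|f^j\|^2$, we also get $XX^\top=G$. The $j$th term has norm at most $\|f^j\|$, so the rule is continuous even where $f^j=0$. Now apply (1).

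**Case $s\ge d$.** Here $m=k$. We use the rotations of Bendel and Mickey [3]. Start with $X=[W(A)^{1/2},0]$, and write $\omega_i=\|x^i\|^2$. These numbers sum to $k$. Unless they all equal one, take the least $i$ with $\omega_i<1$ and the least $j$ with $\omega_j>1$. The equation
$$(\omega_j-1)z^2+2(x^i)^\top x^j\,z+(\omega_i-1)=0$$
has exactly one positive root $z$, which depends continuously on the coefficients. Replace $(x^i,x^j)$ by
$$\frac{(x^i+zx^j,\ x^j-zx^i)}{\sqrt{1+z^2}}.$$
This preserves $XX^\top$ and changes the two squared norms to $1$ and $\omega_i+\omega_j-1$. After at most $k-1$ steps, the design is feasible and optimal.

Every comparison in this procedure compares a subset sum of the diagonal of $W(A)$ with an integer. The corresponding hyperplanes, for integers in $[0,k]$, divide the affine space $\{\omega\in\mathbb R^d:\sum_a\omega_a=k\}$ into finitely many relatively open cells. While the diagonal stays in one cell, the sequence of rotated pairs is fixed and the output is continuous in $A$. The closure of a cell meets no other cell of the same dimension. Grouping the cells by their dimensions $0,\dots,d-1$ therefore gives $d$ pieces. ∎

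*Proof of Corollary 1.2.* The preceding rule shows that $d$ pieces suffice. At a prior $k(I-vv^\top)$ with $\|v\|=1$, the updated matrix has trace at most $kd$. Each of the three criteria is then maximized exactly when that matrix is $kI$. If $s<d$, the first argument in Section 2.3, with $\tau=k$, finds such a prior at which the rule does not produce $kI$. ∎

*Proof of Theorem 1.3(3).* Let $k$ be arbitrary. Consider the pairs $(A,X)$ for which $X$ maximizes, for every $j\in[d]$, the sum of the $j$ smallest eigenvalues of $A+XX^\top$. This set is semialgebraic. For each $A$, it contains the design of [14, Theorem 1.2]. Every other design in that fiber gives the same updated spectrum, so it is also optimal for all information functions.

We use two standard facts [6]: a semialgebraic family of nonempty sets has a semialgebraic selection, and the discontinuity set of a semialgebraic map has smaller dimension than its domain. Take a selection $R$, and let the first piece be its set of continuity points. Restrict $R$ to the remaining set and repeat. The dimension drops each time, so there are at most $d(d+1)/2+1$ pieces. ∎

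## 4 Numerical Illustration

The table evaluates $m$ in (2) for $d=10$. The supremum of the worst-case E-efficiency is $m/k$.

| | $s=1$ | $s=2$ | $s=3$ | $s=4$ | $s=5$ | $s=9$ | $s=10$ |
|---|---|---|---|---|---|---|---|
| $k=10$ | 1 | 2 | 3 | 4 | 5 | 9 | 10 |
| $k=11$ | 2 | 4 | 6 | 8 | 10 | 10 | 11 |
| $k=12$ | 3 | 6 | 9 | 10 | 11 | 11 | 12 |
| $k=20$ | 11 | 16 | 17 | 18 | 19 | 19 | 20 |

Near $k=d$, one extra design vector matters a great deal. With five pieces, increasing $k$ from $10$ to $11$ raises the efficiency from $1/2$ to $10/11$. Exact optimality takes ten pieces in every row.

## 5 Conclusion

For $k\ge d$, the optimal information matrix is continuous in the prior, but optimal design vectors cannot be chosen continuously. Formula (2) gives the exact limit on worst-case E-efficiency for each number of pieces, and a single rule approaches that level for all spectral information functions. For batches of half the dimension, the number of pieces needed is quadratic in $d$.

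Several questions remain open. We have not shown that the supremum is attained for $1<s<d$. The compactness argument gives no bound on the parameters of Algorithm 1, so we claim no polynomial running time for it. The exact trade-offs for the D-criterion, for unlabelled rules, and for $k<d$ are also undetermined.
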